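# Polyhedral norms versus $\ell_p$-norms after a change of coordinates: a threshold at the golden ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** With its best parameter, the CVaR norm (the largest-$k$ norm) approximates the $\ell_p$-norm on $\mathbb R^n$ within a ratio of order $n^{(p-1)/p^2}$. Composing it with an invertible $n\times n$ matrix adds no inequality to its linear programming (LP) representation. This paper asks how much such a change of coordinates can gain. For fixed $p\in(1,\infty)$ and every value of the parameter, we determine the best ratio, which is a Banach–Mazur distance, up to a constant factor if $p\ge2$ and up to a factor $n^{o(1)}$ if $p<2$. When the parameter is optimized too, the order improves if and only if $\frac{1+\sqrt5}{2}<p<2$. The best ratio is then $n^{e(p)+o(1)}$, where $e(p)=\frac{p^2-2p+2}{p(p+2)}$. Direct sums of equal-sized Hadamard matrices cannot give this improvement. We obtain it by inverting a sparse random block-circulant matrix. In the same range of $p$, once both norms may change coordinates, the CVaR norm approximates the $\ell_p$-norm better than the deltoidal norm by a power of $n$.

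**Keywords** $\ell_p$-norm · CVaR norm · Deltoidal norm · Banach–Mazur distance · Sparse random matrix · Linear programming

**Mathematics Subject Classification** 46B07 · 52A21 · 60B20 · 90C05

## 1 Introduction

A minimization of the $\ell_p$-norm becomes an LP when that norm is replaced by a polyhedral one. Gotoh and Uryasev [9] analyzed four simple replacements. These are the *CVaR norm*, which adds up the $\kappa$ largest absolute values of a vector, the *deltoidal norm* $(1-\lambda)\|\cdot\|_1+\lambda\|\cdot\|_\infty$, and the duals of the two. They measured a replacement by $U/L$, where $L$ and $U$ are the tight lower and upper bounds of its ratio to $\|\cdot\|_p$. For the CVaR norm they showed that $U/L$ is quasiconvex in $\kappa$ and smallest at $\kappa=n^{1/p}$. There it has order $n^{1/(pq)}$, where $1/p+1/q=1$. They also found that the deltoidal pair does better. The difference is a bounded factor.

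This comparison evaluates both norms at the same vector, but the LP does not require that. For any invertible matrix $T$, we may evaluate the polyhedral norm at $Tx$ instead of $x$ without adding an inequality. The freedom can be valuable. For $p>2$, a Hadamard matrix lowers the ratio between the $\ell_1$- and $\ell_p$-norms from $n^{1/q}$ to $O(\sqrt n)$ [10]. We therefore pose three questions.

**Q.1** For a given $\kappa$, how small can $U/L$ be made by the choice of $T$?

**Q.2** If $\kappa$ and $T$ are both optimized, for which $p$ does the order $n^{1/(pq)}$ improve, and to what?

**Q.3** Does the deltoidal norm remain the better choice?

We answer them for fixed $p\in(1,\infty)$ and large $n$. Let $\varphi=(1+\sqrt5)/2$. The answer to Q.2 is that the best ratio is
$$
n^{\min\left\{\frac{p-1}{p^2},\ \frac{p^2-2p+2}{p(p+2)}\right\}+o(1)},
$$
and the second exponent is the smaller one exactly when $\varphi<p<2$.

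The minimum of $U/L$ over $T$ is the Banach–Mazur distance; see [12] for a recent survey. Gurariĭ, Kadets and Matsaev [10] found its order between any two $\ell_p$-spaces, where the identity or a Walsh matrix suffices. Distances from spaces with a symmetric basis to $\ell_p^n$, and between two such spaces, were estimated by Davis and Enflo [5], Gluskin [7] and Schütt [17]. Tomczak-Jaegermann [18] proved the general bound $O(\sqrt n)$. Random orthogonal matrices were brought to such problems in [2, 6], and other geometric parameters of largest-$k$ norms are studied in [8].

Our type and cotype estimates (Lemma 1) and our use of flat orthogonal blocks are standard, and the cases that they settle may be implicit in this literature. We know of no earlier source for the complete formulas, the threshold $\varphi$, or the sparse matrices of Proposition 2. Our subject is the reach of the LPs of [9]. LPs of a different form, such as those of [1], can be far more accurate.

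Section 2 treats the CVaR norm, and Sect. 3 transfers the results to the other three families. Section 4 interprets them for norm minimization. The longer proofs are in the Appendix.

## 2 Approximation by CVaR Norm in Arbitrary Coordinates

Throughout, $p\in(1,\infty)$ is fixed, $q=p/(p-1)$, and
$$\delta:=|1/p-1/2|=|1/q-1/2|.$$
We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $p$, and on $\varepsilon$ where an $\varepsilon$ is present. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

### 2.1 CVaR Norm and Its Distance to $\ell_p$-Norm

Order the entries of $x\in\mathbb R^n$ so that $|x_{(1)}|\ge\dots\ge|x_{(n)}|$. For $\kappa\in[1,n]$, the CVaR norm is
$$
\langle\!\langle x\rangle\!\rangle_\kappa:=\sum_{i\le\lfloor\kappa\rfloor}|x_{(i)}|+(\kappa-\lfloor\kappa\rfloor)\,|x_{(\lfloor\kappa\rfloor+1)}| ,
$$
with the last term omitted if $\kappa=n$. In [9] it is indexed by $\alpha=1-\kappa/n$. Its dual norm is $\langle\!\langle x\rangle\!\rangle_\kappa^*=\max\{\|x\|_1/\kappa,\|x\|_\infty\}$ [3].

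**Definition 1** For an invertible $T\in\mathbb R^{n\times n}$, let
$$
U(T):=\max_{x\ne0}\frac{\langle\!\langle Tx\rangle\!\rangle_\kappa}{\|x\|_p},\qquad
V(T):=\max_{x\ne0}\frac{\|x\|_p}{\langle\!\langle Tx\rangle\!\rangle_\kappa},\qquad
D_{n,p}(\kappa):=\min_T U(T)V(T).
$$

Thus $V=1/L$, and $UV$ is the ratio used in [9]. Rounding $\kappa$ down changes the norm by at most a factor 2, so we take $\kappa$ to be an integer in the proofs.

Let $\mathcal S_\kappa$ be the set of vectors in $\{0,\pm1\}^n$ with at most $\kappa$ nonzero entries. Then $\langle\!\langle x\rangle\!\rangle_\kappa=\max_{\sigma\in\mathcal S_\kappa}\sigma^\top x$. By the formula for the dual norm, the unit ball is the convex hull of the vectors $\pm e_i$ and $\sigma/\kappa$, $\sigma\in\{\pm1\}^n$. With $S=T^{-1}$, it follows that
$$
U=\max_{\sigma\in\mathcal S_\kappa}\|T^\top\sigma\|_q,\qquad
V=\max\Big\{\max_i\|Se_i\|_p,\ \frac1\kappa\max_{\sigma\in\{\pm1\}^n}\|S\sigma\|_p\Big\}. \tag{1}
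$$
For the identity matrix and integer $\kappa$, Proposition 1 of [9] gives $UV=F_{n,p}(\kappa)$, where
$$
F_{n,p}(\kappa):=\max\{\kappa^{1/q},(n/\kappa)^{1/p}\}. \tag{2}
$$

### 2.2 The Best Change of Coordinates for a Given Parameter

**Proposition 1** *For $2\le p<\infty$ and $\kappa\in[1,n]$,*
$$
D_{n,p}(\kappa)\asymp\max\Big\{(n/\kappa)^{1/p},\ \min\{\kappa,\sqrt n\}^{1/q},\ \sqrt\kappa\Big\}.
$$

See "Proof of Proposition 1" in the Appendix.

For $p<2$, formula (1) makes two competing demands. The columns of $S$ should be sparse, so that their $\ell_p$-norms are small. On the other hand, $T^\top$ should spread out every sparse sign vector, so that the image has a small $\ell_q$-norm. The next result meets both demands.

**Proposition 2** *Let $1<p<2$ and $\varepsilon>0$. There is an integer $K=K(\varepsilon)$ such that the following holds for all sufficiently large $n$ divisible by $2K$. Let $1\le\kappa\le b\le n$ with $\kappa$ an integer, and suppose that*
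$$
b=n,\qquad\text{or}\qquad p\ge4/3\ \text{ and }\ \kappa b\ge n. \tag{3}
$$
*Then there is an invertible symmetric matrix $S\in\mathbb R^{n\times n}$ such that*

1. *each column of $S$ has $\lesssim b$ nonzero entries;*
2. *$\|S\|_{2\to2}\lesssim\sqrt{\log n}$;*
3. *$\|S^{-1}\sigma\|_q\lesssim n^\varepsilon\big(\sqrt\kappa\,n^{-\delta}+\kappa/\sqrt b\big)$ for every $\sigma\in\mathcal S_\kappa$.*

See "Proof of Proposition 2" in the Appendix.

The main difficulty is to control the inverse of a sparse random matrix. We take $S$ block-circulant, with blocks that are Gaussian combinations of $m$ anticommuting matrices, as in the Hurwitz–Radon construction. Every singular value is then the length of an $m$-dimensional Gaussian vector, which is unlikely to be small, and the inverse has an explicit form.

For $p<2$, define
$$
G_{n,p}(\kappa):=\max\Big\{\sqrt{n/\kappa},\ \ \kappa^{1/p}n^{-2\delta/q},\ \ \kappa\, n^{-1/q},\ \ n^{\delta}\Big\}. \tag{4}
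$$

**Proposition 3** *For $1<p<2$, $\kappa\in[1,n]$ and every $\varepsilon>0$,*
$$
\min\{F_{n,p}(\kappa),G_{n,p}(\kappa)\}\ \lesssim\ D_{n,p}(\kappa)\ \lesssim\ \min\{F_{n,p}(\kappa),n^\varepsilon G_{n,p}(\kappa)\}.
$$
*The constant in the lower bound depends only on $p$.*

See "Proof of Proposition 3" in the Appendix.

### 2.3 The Best Approximation of $\ell_p$-Norm by CVaR Norm

Put
$$D^\star_{n,p}:=\min_{\kappa\in[1,n]}D_{n,p}(\kappa),\qquad e(p):=\frac{p^2-2p+2}{p(p+2)}.$$
The golden ratio enters through the identity
$$
\frac1{pq}-e(p)=\frac{(2-p)(p^2-p-1)}{p^2(p+2)}, \tag{5}
$$
whose right-hand side is positive for $p>1$ exactly when $\varphi<p<2$.

**Proposition 4**

*(a) If $1<p\le\varphi$ or $2\le p<\infty$, then $D^\star_{n,p}\asymp n^{1/(pq)}$. The identity matrix with $\kappa=n^{1/p}$ attains this order.*

*(b) If $\varphi<p<2$, then $n^{e(p)}\lesssim D^\star_{n,p}\lesssim n^{e(p)+\varepsilon}$ for every $\varepsilon>0$. The upper bound holds at $\kappa=n^{1-2e(p)}$.*

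See "Proof of Proposition 4" in the Appendix.

*Example 1* Let $p=9/5$. Propositions 2 and 3 give the following values.

| $\log_n\kappa$ | $\lim\log_n D_{n,p}(\kappa)$ | Matrix attaining the exponent |
|---|---|---|
| $89/171\approx0.520$ | $41/171\approx0.240$ | Proposition 2 with $b=n^{12/19}$ |
| $49/90\approx0.544$ | $41/162\approx0.253$ | identity |
| $5/9\approx0.556$ | $20/81\approx0.247$ | identity |

The last row is the optimal parameter of [9], and no change of coordinates improves its order. The gain in the first row requires a new parameter as well as a new matrix. The middle row shows that, for large $n$, the ratio is no longer quasiconvex in $\kappa$ once $T$ is optimized. □

*Remark 1* Let $p<2$, and let $T$ be a direct sum of normalized Hadamard matrices of a common order $b$. Then $UV\gtrsim n^{1/(pq)}$ for all $b$ and $\kappa$. To see this, we use the bound $UV\gtrsim\max\{\kappa^{1/q},\sqrt{n/\kappa}\}$ from Lemma 1 of the Appendix.

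If $b\ge\kappa$, then $V\ge b^\delta$, and a sum of $\kappa$ rows of one block gives $U\ge\sqrt\kappa\,b^{-\delta}$. Hence $UV\gtrsim\max\{\sqrt\kappa,\sqrt{n/\kappa}\}\ge n^{1/4}\ge n^{1/(pq)}$.

If $b<\kappa$, suitable signs in $\lfloor\kappa/b\rfloor$ blocks produce an entry $\sqrt b$ in each of them, so $U\gtrsim\kappa^{1/q}$. Khintchine's inequality gives $\kappa V\gtrsim n^{1/p}$. Hence $UV\gtrsim(n/\kappa)^{1/p}$, and so $UV\gtrsim F_{n,p}(\kappa)\ge n^{1/(pq)}$.

## 3 Approximation by Deltoidal Norm and the Dual Norms

For $\lambda\in[0,1]$, let $(\!(x)\!)_\lambda:=(1-\lambda)\|x\|_1+\lambda\|x\|_\infty$. Let $\kappa(\lambda)$ be the point of $[1,n]$ nearest to $\lambda/(1-\lambda)$, with $\kappa(1)=n$.

**Proposition 5** *The Banach–Mazur distance from $\|\cdot\|_p$ to $\langle\!\langle\cdot\rangle\!\rangle^*_\kappa$ equals $D_{n,q}(\kappa)$. The distances from $\|\cdot\|_p$ to $(\!(\cdot)\!)_\lambda$ and to $(\!(\cdot)\!)^*_\lambda$ are within a factor 2 of $D_{n,q}(\kappa(\lambda))$ and $D_{n,p}(\kappa(\lambda))$, respectively.*

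*Proof* Passing to the duals of both norms preserves the distance. It is therefore enough to compare $(\!(\cdot)\!)_\lambda$ with $\langle\!\langle\cdot\rangle\!\rangle^*_{\kappa(\lambda)}$. The former lies between $\max\{(1-\lambda)\|\cdot\|_1,\lambda\|\cdot\|_\infty\}$ and twice this maximum. Since $\|x\|_\infty\le\|x\|_1\le n\|x\|_\infty$, the maximum is a constant multiple of $\langle\!\langle\cdot\rangle\!\rangle^*_{\kappa(\lambda)}$. □

The exponent conjugate to $\varphi$ is $\varphi^2$. Propositions 4 and 5 therefore give the following comparison.

**Corollary 1** *With the parameter and the coordinates both optimized, the ratio to the $\ell_p$-norm is $n^{\gamma+o(1)}$, where $\gamma$ is given below. The $o(1)$ can be replaced by a constant factor wherever $\gamma=1/(pq)$.*

| Range of $p$ | CVaR norm, dual deltoidal norm | Deltoidal norm, dual CVaR norm |
|---|---|---|
| $(1,\varphi]$ | $1/(pq)$ | $1/(pq)$ |
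| $(\varphi,2)$ | $e(p)<1/(pq)$ | $1/(pq)$ |
| $p=2$ | $1/4$ | $1/4$ |
| $(2,\varphi^2)$ | $1/(pq)$ | $e(q)<1/(pq)$ |
| $[\varphi^2,\infty)$ | $1/(pq)$ | $1/(pq)$ |

## 4 Applications in Optimization

Let $X\subset\mathbb R^n$ be a nonempty polyhedron and $\mathrm{opt}:=\min_{y\in X}\|y\|_p$. With $S=T^{-1}$, the minimization of $\langle\!\langle Ty\rangle\!\rangle_\kappa$ over $X$ is the LP
$$
\left|\begin{array}{l}
\underset{w,z,c}{\text{minimize}}\ \ \kappa c+\mathbf 1^\top z\\
\text{subject to}\ \ Sw\in X,\ \ z\ge w-c\mathbf 1,\ \ z\ge-w-c\mathbf 1,\ \ z\ge0 .
\end{array}\right. \tag{6}
$$
It has as many variables and inequalities as in the case $T=\mathrm{Id}$, and it involves only $S$, which is the sparse one of the two matrices in Proposition 2.

If $\hat w$ is optimal, then $\hat y=S\hat w$ satisfies $\|\hat y\|_p\le UV\cdot\mathrm{opt}$ [9, Proposition 7]. This guarantee cannot be improved by more than a constant factor.

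**Proposition 6** *For every $T$ and $\kappa$ there is a segment $X$ on which every minimizer $\hat y$ of $\langle\!\langle Ty\rangle\!\rangle_\kappa$ satisfies $\|\hat y\|_p\ge\big(\tfrac16UV-\tfrac12\big)\,\mathrm{opt}$.*

*Proof* Put $N(y)=\langle\!\langle Ty\rangle\!\rangle_\kappa$. Choose $y_1,y_2$ with $N(y_1)=N(y_2)=1$, $\|y_1\|_p=V$ and $\|y_2\|_p=1/U$. Let $X$ join $y_1/3$ and $y_2$. A minimizer $\hat y=(1-t)y_1/3+ty_2$ satisfies $1/3\ge N(\hat y)\ge t-(1-t)/3$, so $t\le1/2$. Therefore $\|\hat y\|_p\ge V/6-1/(2U)$, while $\mathrm{opt}\le1/U$. □

Consequently, among the LPs (6) with $S$ and $\kappa$ chosen independently of $X$, the best worst-case accuracy of the solution has the order of $D^\star_{n,p}$.

## 5 Concluding Remarks

For fixed $p\in(1,\infty)$, the questions of the introduction have the following answers.

**Q.1** *How small can the ratio be made for a given $\kappa$?*

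A. Its order is given by Proposition 1 for $p\ge2$, and by Proposition 3, up to $n^{o(1)}$, for $p<2$.

**Q.2** *When does the optimal order improve?*

A. Exactly when $\varphi<p<2$. The exponent then drops from $1/(pq)$ to $e(p)$.

**Q.3** *Is the deltoidal norm still better?*

A. It is better by a power of $n$ for $2<p<\varphi^2$ and worse by a power of $n$ for $\varphi<p<2$. For all other $p$ the two norms are within a constant factor of each other.

The gain in the exponent is always below $1/128$, and we make no claim about dimensions met in practice. We do not know whether the factor $n^\varepsilon$ can be removed, or whether the matrices of Proposition 2 can be made explicit.

## Appendix: Proof of Propositions

### Two Lemmas for the Lower Bounds

Fix an invertible $T$. Denote its rows by $t_i=(t_{ij})_j$ and the columns of $S=T^{-1}$ by $s_i=(s_{ij})_j$. Thus $t_i^\top s_{i'}$ is 1 if $i=i'$ and 0 otherwise. By (1) and convexity:

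- every signed sum of at most $\kappa$ distinct $t_i$ has $\ell_q$-norm at most $U$;
- $\|s_i\|_p\le V$, and every signed sum of distinct $s_i$ has $\ell_p$-norm at most $\kappa V$.

Let $\rho_l$ be independent uniform signs. For $2\le r<\infty$ and vectors $w_l$, we use the standard cotype and type inequalities
$$
\sum_l\|w_l\|_r^r\ \le\ \mathbb E\Big\|\sum_l\rho_lw_l\Big\|_r^r\ \le\ C_r\Big(\sum_l\|w_l\|_r^2\Big)^{r/2}. \tag{7}
$$

**Lemma 1** *If $p\ge2$, then $UV\gtrsim\max\{(n/\kappa)^{1/p},\sqrt\kappa\}$. If $p\le2$, then $UV\gtrsim\max\{\kappa^{1/q},\sqrt{n/\kappa}\}$.*

*Proof* Choose $N=\lfloor n/\kappa\rfloor$ disjoint index sets of size $\kappa$. Let $\bar t_l$ and $\bar s_l$ be the sums of the $t_i$ and of the $s_i$ over the $l$-th set. Then $\bar t_l^\top\bar s_l=\kappa$ and $\|\bar t_l\|_q\le U$.

[Case: $p\ge2$] We have $\|\bar s_l\|_p\ge\kappa/U$, so (7) gives $(\kappa V)^p\ge N(\kappa/U)^p$. Also by (7),
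$$\kappa=\mathbb E\Big(\sum_{i\le\kappa}\rho_it_i\Big)^{\!\top}\Big(\sum_{i\le\kappa}\rho_is_i\Big)\lesssim U\sqrt\kappa\,V.$$

[Case: $p\le2$] We have $\|t_i\|_q\ge1/V$, so (7) gives $U^q\ge\kappa V^{-q}$. Also by (7),
$$N\kappa=\mathbb E\Big(\sum_l\rho_l\bar t_l\Big)^{\!\top}\Big(\sum_l\rho_l\bar s_l\Big)\lesssim\sqrt N\,U\,\kappa V.\qquad\square$$

The next lemma is an exhaustion argument of the kind familiar from factorization theorems; compare [14].

**Lemma 2** *Let $2\le r<\infty$, $k\in\{1,\dots,n\}$ and $v_1,\dots,v_n\in\mathbb R^n$. Suppose that every signed sum of at most $k$ distinct $v_i$ has $\ell_r$-norm at most $B$. Then there is an index set $I$ with $|I|>n/2$ such that, for every $j$ and every $l\le\min\{k,|I|\}$, the $l$-th largest of the numbers $|v_{ij}|$, $i\in I$, is at most $2Bk^{-1/r}l^{1/r-1}$.*

*Proof* Call a nonempty index set $A$ *bad* if $|A|\le k$ and some signed sum $w_A$ of the $v_i$, $i\in A$, satisfies $\|w_A\|_r^r>2B^r|A|/k$. A bad set has fewer than $k/2$ elements. Take a maximal family of disjoint bad sets.

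If its union had at least $k/2$ elements, some subfamily would have a union of size in $[k/2,k)$. Applying (7) to that subfamily would give $B^r\ge\sum_A\|w_A\|_r^r>B^r$, which is impossible.

Hence the complement $I$ of the union has more than $n/2$ elements, and it contains no bad set. For a given $j$, take the $l$ indices in $I$ with the largest $|v_{ij}|$, and give each $v_i$ the sign of $v_{ij}$. The $j$-th coordinate of the sum is at most $B(2l/k)^{1/r}$. Dividing by $l$ proves the claim. □

### Proof of Proposition 1

For $p=2$, the claim follows from Lemma 1 and (2). Let $p>2$.

*Lower bound.* By Lemma 1, it remains to show that $UV\gtrsim\min\{\kappa^{1/q},n^{1/(2q)}\}$. Apply Lemma 2 to the $s_i$ with $r=p$, $k=n$ and $B=\kappa V$. Put
$$B':=2\kappa Vn^{-1/p},\qquad a_j:=\Big(\sum_i|s_{ij}|^p\Big)^{1/p}.$$
The $l$-th largest of the $|s_{ij}|$, $i\in I$, is at most $\min\{a_jl^{-1/p},B'l^{-1/q}\}$. Splitting the sum over $l$ at $(B'/a_j)^{1/(2\delta)}$ gives
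$$
\sum_{i\in I}s_{ij}^2\le\sum_{l\ge1}\min\{a_j^2\,l^{2\delta-1},\,B'^2\,l^{-2\delta-1}\}\lesssim a_jB'. \tag{8}
$$
Moreover $\sum_ja_j^p\le nV^p$, and hence $\sum_ja_j^{p/2}\le nV^{p/2}$.

Let $\theta=\kappa/n$. Let $\xi_i$, $i\in I$, be independent, equal to $1$ and to $-1$ with probability $\theta/2$ each, and equal to 0 otherwise. Rosenthal's inequality [15] states that
$$\mathbb E\Big|\sum_i\xi_ic_i\Big|^p\lesssim\theta\sum_i|c_i|^p+\Big(\theta\sum_ic_i^2\Big)^{p/2}$$
for real $c_i$. Applying it in each coordinate and using (8), we obtain
$$
\Big(\mathbb E\Big\|\sum_{i\in I}\xi_is_i\Big\|_p^p\Big)^{1/p}\lesssim\kappa^{1/p}V+\sqrt{\theta B'V}\,n^{1/p}\lesssim V\big(\kappa^{1/p}+\kappa n^{-1/(2q)}\big).
$$
If $Q$ of the $\xi_i$ are nonzero, then $\|\sum\xi_it_i\|_q\le(1+Q/\kappa)U$. Also $\mathbb E(1+Q/\kappa)^2\le5$ and $q<2$. Hölder's inequality now yields
$$
\frac\kappa2\le\theta|I|=\mathbb E\Big(\sum_{i\in I}\xi_it_i\Big)^{\!\top}\Big(\sum_{i\in I}\xi_is_i\Big)\lesssim UV\big(\kappa^{1/p}+\kappa n^{-1/(2q)}\big),
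$$
which is the required bound.

*Upper bound.* For $\kappa\le\sqrt n$, use (2). For $\kappa>\sqrt n$, define $b\in[1,n]$ by $b^{2\delta}=\min\{\kappa n^{-1/p},n^{2\delta}\}$. Split the coordinates into blocks of sizes between $b/2$ and $2b$. On a block of size $r$, let $T$ be the Hartley matrix
$$r^{-1/2}\big(\cos(2\pi jl/r)+\sin(2\pi jl/r)\big)_{j,l}.$$
It is symmetric and orthogonal, with entries at most $\sqrt{2/r}$ in absolute value. Thus $S=T$, and
$$
U\le n^\delta\sqrt\kappa,\qquad\|Se_i\|_p\lesssim b^{-\delta},\qquad
\|S\sigma\|_p\lesssim(n/b)^{1/p}\sqrt b=n^{1/p}b^\delta\le\kappa b^{-\delta}
$$
for $\sigma\in\{\pm1\}^n$. By (1), $UV\lesssim n^\delta\sqrt\kappa\,b^{-\delta}=\max\{n^{1/(2q)},\sqrt\kappa\}$. □

### Proof of Proposition 2

Fix an integer $m>6/\varepsilon$, let $K=2^m$, and write $n=2KM$. Constants may depend on $m$. Note that the hypotheses imply $\kappa b\ge n$ and $b\ge\sqrt n$.

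We use two standard facts about a standard Gaussian vector $\omega$ [13].

- **(G1)** If $f_1,\dots,f_N$ are $\beta$-Lipschitz, then $\mathbb E\max_l|f_l(\omega)-\mathbb Ef_l(\omega)|^2\le C\beta^2\log(2N)$.
- **(G2)** If $f$ is smooth and Lipschitz and $1\le r<\infty$, then $\mathbb E|f(\omega)-\mathbb Ef(\omega)|^r\le C_r\,\mathbb E|\nabla f(\omega)|^r$.

Here $|\cdot|$ is the Euclidean length. Both facts extend to complex-valued functions by taking real and imaginary parts.

*Random multipliers.* On the cyclic group $\mathbb Z_M$, put $\chi(x)=e^{2\pi\mathrm ix/M}$ and $\hat w(\nu)=\sum_xw(x)\chi(-\nu x)$. Select each element of $\mathbb Z_M$ independently with probability $b/n$. By Bernstein's inequality and a union bound, some outcome $\Lambda\subset\mathbb Z_M$ satisfies
$$
|\Lambda|\asymp b,\qquad\Big|\sum_{g\in\Lambda}\chi(\nu g)\Big|\lesssim\sqrt{b\log M}\quad(\nu\ne0). \tag{9}
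$$
Fix such a $\Lambda$. If $b=n$, then $\Lambda=\mathbb Z_M$.

Let $\omega=(u_g,v_g)_{g\in\Lambda}$ consist of independent standard Gaussian vectors in $\mathbb R^m$, and define
$$
Z(\nu):=|\Lambda|^{-1/2}\sum_{g\in\Lambda}\Big(u_g\cos\frac{2\pi\nu g}M+v_g\sin\frac{2\pi\nu g}M\Big).
$$
Each $Z(\nu)$ is a standard Gaussian vector in $\mathbb R^m$. It is linear in $\omega$ and equals the real part of $|\Lambda|^{-1/2}\sum_g(u_g-\mathrm iv_g)\chi(\nu g)$. Parseval's identity therefore gives, for every $\omega$,
$$
\frac1M\sum_\nu|Z(\nu)|^2\le\frac{|\omega|^2}{|\Lambda|}. \tag{10}
$$
For $f:\mathbb R^m\to\mathbb R$, define the operator $P_f$ by $\widehat{P_fw}(\nu)=f(Z(\nu))\hat w(\nu)$. Let $\mathcal W$ be the set of functions $\mathbb Z_M\to\{0,\pm1\}$ with at most $\kappa$ nonzero values.

**Lemma 3** *Under the hypotheses of Proposition 2, let $\psi:\mathbb R^m\to\mathbb R$ be smooth and odd, with all first and second partial derivatives bounded by $R$. Then*
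$$
\mathbb E\max_{w\in\mathcal W}\|P_\psi w\|_q\lesssim R\,(\log M)^2\big(\sqrt\kappa\,M^{-\delta}+\kappa/\sqrt b\big).
$$

*Proof* [Step 1: Lipschitz constants] Let $f$ be $\psi$ or one of the $\partial_k\psi$, so that its Lipschitz constant is $\lesssim R$. For any $w$ and $x$, Fourier inversion, the Cauchy–Schwarz inequality and (10) show that
$$
\omega\mapsto(P_fw)(x)\quad\text{has Lipschitz constant}\ \lesssim R\|w\|_2/\sqrt b. \tag{11}
$$
Parseval's identity, (10) and the inequality $\|\cdot\|_q\le\|\cdot\|_2$ show that
$$
\omega\mapsto\|P_fw\|_q\quad\text{has Lipschitz constant}\ \lesssim R\|\hat w\|_\infty/\sqrt b. \tag{12}
$$
Since all $Z(\nu)$ have the same law, $\mathbb EP_fw=\big(\mathbb Ef(Z(0))\big)w$. In particular $\mathbb EP_\psi w=0$.

[Step 2: a fixed vector] We show that every $w\in\mathcal W$ satisfies
$$
\mathbb E\|P_\psi w\|_q\lesssim R\sqrt{\kappa\log M}\;M^{-\delta}. \tag{13}
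$$
Put $h_k=P_{\partial_k\psi}w$ and $W=\sum_k|h_k|^2$. Parseval's identity gives $\|W\|_1\lesssim R^2\kappa$ for every $\omega$. We have $|\mathbb Eh_k(x)|\le R$. By (11) and $\kappa\le b$, the Lipschitz constant of $h_k(x)$ is $\lesssim R$. Hence (G1) gives $\mathbb E\|W\|_\infty\lesssim R^2\log M$, and so
$$
\mathbb E\|W\|_2^2\le\mathbb E\big[\|W\|_1\|W\|_\infty\big]\lesssim R^4\kappa\log M. \tag{14}
$$
The derivatives of $(P_\psi w)(x)$ with respect to the $k$-th entries of $u_g$ and $v_g$ are
$$
\frac{h_k(x+g)+h_k(x-g)}{2\sqrt{|\Lambda|}}\qquad\text{and}\qquad\frac{h_k(x+g)-h_k(x-g)}{2\mathrm i\sqrt{|\Lambda|}} .
$$
Let $\mu$ be the average of the uniform probability measures on $\Lambda$ and on $-\Lambda$. Summing the squared moduli gives $|\nabla(P_\psi w)(x)|^2=(\mu*W)(x)$. By (G2),
$$
\mathbb E\|P_\psi w\|_r^r\le C_r\,\mathbb E\sum_x(\mu*W)(x)^{r/2}. \tag{15}
$$
If $b=n$, then $\mu*W$ is the constant $\|W\|_1/M$, and (15) with $r=q$ gives (13).

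Otherwise $q\le4$ by (3). We use (15) with $r=4$ and separate the zero frequency in Parseval's identity. By (9), (14) and $\kappa b\ge M$,
$$
\mathbb E\|P_\psi w\|_4^4\lesssim\mathbb E\Big[\frac{\|W\|_1^2}M+\frac{\log M}b\|W\|_2^2\Big]\lesssim R^4\frac{\kappa^2(\log M)^2}M .
$$
Now (13) follows from $\|\cdot\|_q\le M^{1/q-1/4}\|\cdot\|_4$.

[Step 3: all vectors] We chain in the norm $\|\hat w\|_\infty$, with nets from Maurey's empirical method [4]. This follows the treatment of Fourier and circulant matrices in [11, 16].

For $w\in\mathcal W$, let $Y$ equal $\kappa w(g)e_g$ with probability $1/\kappa$ for each $g$ in the support of $w$, and equal 0 otherwise. Then $\mathbb EY=w$ and $\|\hat Y\|_\infty\le\kappa$. By Hoeffding's inequality and a union bound over $\nu$, some average $w'$ of $4^j$ samples satisfies $\|\hat w-\hat w'\|_\infty\lesssim\kappa2^{-j}\sqrt{\log M}$.

As $w$ varies, at most $(2M+1)^{4^j}$ averages occur. Replace each of them by one member of $\mathcal W$ that it approximates. This gives maps $\pi_j:\mathcal W\to\mathcal W$ with at most $(2M+1)^{4^j}$ values and
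$$
\|\hat w-\widehat{\pi_jw}\|_\infty\lesssim\kappa2^{-j}\sqrt{\log M}.
$$
Let $J$ be the least positive integer with $4^J\ge\kappa$. We may take $\pi_0=0$. Since $|\mathcal W|\le(2M+1)^\kappa$, we may take $\pi_J$ to be the identity.

For $1\le j\le J$, the increment $d=\pi_jw-\pi_{j-1}w$ takes at most $(2M+1)^{2\cdot4^j}$ values. Each is a difference of two members of $\mathcal W$, so (13) bounds $\mathbb E\|P_\psi d\|_q$. By (12), $\|P_\psi d\|_q$ has Lipschitz constant $\lesssim R\kappa2^{-j}\sqrt{(\log M)/b}$. Hence (G1) gives
$$
\mathbb E\max_d\|P_\psi d\|_q\lesssim R\sqrt{\kappa\log M}\,M^{-\delta}+R\kappa(\log M)/\sqrt b .
$$
Summing over the $J\lesssim\log M$ levels proves the lemma. □

*Construction of $S$.* Choose Hermitian $K\times K$ matrices $\gamma_1,\dots,\gamma_m$ with $\gamma_k^2=\mathrm{Id}$ and $\gamma_k\gamma_l=-\gamma_l\gamma_k$ for $k\ne l$. Tensor products of Pauli matrices provide such a family. For $z\in\mathbb R^m$, the matrix $\Gamma(z)=\sum_kz_k\gamma_k$ satisfies $\Gamma(z)^2=|z|^2\,\mathrm{Id}$.

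Let $S$ act on functions $y:\mathbb Z_M\to\mathbb C^K$ by
$$\widehat{Sy}(\nu)=\Gamma(Z(\nu))\,\hat y(\nu).$$
Identify this space with $\mathbb R^n$ by taking real and imaginary parts. Since $S$ is Hermitian, it becomes a real symmetric matrix. It is a combination of the translations by $\pm g$, $g\in\Lambda$, with $K\times K$ coefficients. So each column has at most $4K|\Lambda|$ nonzero entries, which is property 1.

The singular values of $S$ are the numbers $|Z(\nu)|$. Put $\tau=M^{-2/m}$. Then
$$\mathbb P\{|Z(\nu)|\le\tau\}\le(2\tau)^m(2\pi)^{-m/2}\le M^{-2}.$$
With the Gaussian tail bound, this shows that for large $M$, with probability at least $3/4$,
$$
\tau\le|Z(\nu)|\lesssim\sqrt{\log M}\qquad\text{for all }\nu. \tag{16}
$$
On this event $S$ is invertible and has property 2.

Let $\zeta$ be a fixed smooth function equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. The functions $\psi_k(z)=\zeta(|z|/\tau)\,z_k/|z|^2$ are smooth and odd, and their first and second derivatives are $\lesssim\tau^{-3}=M^{6/m}$. Since $\Gamma(z)^{-1}=\Gamma(z)/|z|^2$, on the event (16) we have
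$$
S^{-1}=\sum_{k=1}^m\gamma_k\otimes P_{\psi_k}.
$$
A vector $\sigma\in\mathcal S_\kappa$ consists of $2K$ real component functions, each in $\mathcal W$. Therefore
$$\max_{\sigma\in\mathcal S_\kappa}\|S^{-1}\sigma\|_q\lesssim\sum_k\max_{w\in\mathcal W}\|P_{\psi_k}w\|_q.$$
By Lemma 3 and Markov's inequality, with probability at least $3/4$ the right-hand side is
$$\lesssim M^{6/m}(\log M)^2\big(\sqrt\kappa M^{-\delta}+\kappa/\sqrt b\big).$$
As $6/m<\varepsilon$, any $\omega$ in both events gives property 3 as well. □

### Proof of Proposition 3

*Lower bound.* We first record two estimates. Put $c_j=(\sum_is_{ij}^2)^{1/2}$. Khintchine's inequality gives $\sum_jc_j^p\lesssim\mathbb E\|\sum_i\rho_is_i\|_p^p\le(\kappa V)^p$, and so
$$
\sum_jc_j\lesssim n^{1/q}\kappa V. \tag{17}
$$
For a set $A$ of at most $\kappa$ indices, $\sum_{i\in A}\|t_i\|_2^2=\mathbb E\|\sum_{i\in A}\rho_it_i\|_2^2\le n^{2\delta}U^2$. Covering all indices by $\lceil n/\kappa\rceil$ such sets gives
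$$
\sum_{i,j}t_{ij}^2\le2n^{1+2\delta}U^2/\kappa. \tag{18}
$$

Apply Lemma 2 to the $t_i$ with $r=q$, $k=\kappa$ and $B=U$. For each $j$, mark the $\min\{\kappa,|I|\}$ indices $i\in I$ with the largest $|t_{ij}|$. Let $E$ be the set of marked pairs $(i,j)$, and let $E'$ be the set of the other pairs with $i\in I$.

The $l$-th largest marked entry for a given $j$ is at most $2U\kappa^{-1/q}l^{-1/p}$. As $\sum_ll^{-2/p}<\infty$, it follows that
$$
\Big(\sum_{i:(i,j)\in E}t_{ij}^2\Big)^{1/2}\lesssim U\kappa^{-1/q}\ \text{ for each }j,\qquad|t_{ij}|\le2U/\kappa\ \text{ on }E'. \tag{19}
$$
Since $\sum_{i\in I}\sum_jt_{ij}s_{ij}=|I|>n/2$, the sum of $|t_{ij}s_{ij}|$ over $E$ or over $E'$ is at least $n/4$.

[Case 1: the sum over $E$ is at least $n/4$] By the Cauchy–Schwarz inequality, (19) and (17),
$$n\lesssim U\kappa^{-1/q}\cdot n^{1/q}\kappa V.$$
That is, $UV\gtrsim(n/\kappa)^{1/p}$. Together with Lemma 1, this gives $UV\gtrsim F_{n,p}(\kappa)$.

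[Case 2: the sum over $E'$ is at least $n/4$] By (19), $n\lesssim(U/\kappa)\sum_{i,j}|s_{ij}|$. We bound the last sum in two ways.

- Since $\|s_i\|_1\le n^{1/q}V$, it is at most $n^{1+1/q}V$. This gives $UV\gtrsim\kappa n^{-1/q}$.
- By (17), it is at most $\sqrt n\sum_jc_j\lesssim n^{1/2+1/q}\kappa V$. This gives $UV\gtrsim n^\delta$.

Next, (18) and (19) imply
$$
\sum_{E'}|t_{ij}|^q\lesssim(U/\kappa)^{q-2}\,n^{1+2\delta}U^2/\kappa=U^q\kappa^{1-q}n^{1+2\delta}.
$$
Since $\sum_{i,j}|s_{ij}|^p\le nV^p$, Hölder's inequality gives $n\lesssim UV\kappa^{-1/p}n^{1+2\delta/q}$. That is, $UV\gtrsim\kappa^{1/p}n^{-2\delta/q}$. Lemma 1 supplies the remaining term of (4), and so $UV\gtrsim G_{n,p}(\kappa)$.

*Upper bound.* The identity matrix gives $F_{n,p}(\kappa)$. For the other bound we may assume that $n$ is large and divisible by $2K$. Indeed, let $n=n'+n_0$ with $2K\mid n'$ and $0\le n_0<2K$. Take a matrix $T'$ for dimension $n'$ and parameter $\min\{\kappa,n'\}$, scaled so that $U(T')=1$. By (1), $T=T'\oplus\mathrm{Id}$ has $U\le1+n_0$ and $V\le V(T')+n_0$. Here $V(T')\ge1$, and the values of (4) for the two dimensions differ by a bounded factor.

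Take $S$ from Proposition 2, with $\varepsilon/2$ in place of $\varepsilon$, and let $T=S^{-1}$. Properties 1 and 2 give $\|Se_i\|_p\lesssim b^\delta\sqrt{\log n}$, and $\|S\sigma\|_p\lesssim n^{1/p}\sqrt{\log n}$ for $\sigma\in\{\pm1\}^n$. By (1) and property 3,
$$
UV\lesssim n^\varepsilon\big(\sqrt\kappa\,n^{-\delta}+\kappa/\sqrt b\big)\max\{b^\delta,n^{1/p}/\kappa\}. \tag{20}
$$

[Case: $\sqrt n<\kappa<n^{2/q}$] This forces $q<4$. Put $b=\kappa n^{2\delta}$. Since $2\delta=1-2/q$, we have $\kappa\le b\le n$, and (3) holds. The two summands in (20) are equal, and we obtain
$$UV\lesssim n^\varepsilon\max\{\kappa^{1/p}n^{-2\delta/q},\sqrt{n/\kappa}\}\le n^\varepsilon G_{n,p}(\kappa).$$

[Case: $\kappa\le\sqrt n$ or $\kappa\ge n^{2/q}$] Put $b=n$. Then (20) gives
$$UV\lesssim n^\varepsilon\max\{\sqrt\kappa,\sqrt{n/\kappa},\kappa n^{-1/q},n^\delta\}.$$
The term $\sqrt\kappa$ is at most $\sqrt{n/\kappa}$ if $\kappa\le\sqrt n$, and at most $\kappa n^{-1/q}$ if $\kappa\ge n^{2/q}$. So again $UV\lesssim n^\varepsilon G_{n,p}(\kappa)$. □

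### Proof of Proposition 4

The minimum of (2) is $n^{1/(pq)}$, attained at $\kappa=n^{1/p}$. This gives the upper bound in (a).

[Case: $p\ge2$] If $\kappa\le n^{1/p}$, the first term in Proposition 1 is at least $n^{1/(pq)}$. Otherwise the second term is, because $n^{1/p}\le\sqrt n$.

[Case: $p<2$] The first two terms of (4) give
$$
G_{n,p}(\kappa)^{1+2/p}\ge(n/\kappa)^{1/p}\cdot\kappa^{1/p}n^{-2\delta/q}=n^{(p^2-2p+2)/p^2}.
$$
Thus $G_{n,p}(\kappa)\ge n^{e(p)}$ for every $\kappa$. Proposition 3 and (5) now give the lower bounds in (a) and (b).

Finally, let $\varphi<p<2$ and $\kappa=n^{1-2e(p)}$. The first two terms of (4) both equal $n^{e(p)}$. In this range $\delta<1/8<1/6<e(p)$, so the fourth term is smaller. The same inequality gives $\kappa\le n^{1-2\delta}=n^{2/q}$, so the third term is at most the second. Hence $G_{n,p}(\kappa)=n^{e(p)}$, and Proposition 3 gives the upper bound in (b). □
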